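# Nonparametric Frontier Estimation: Gaussian Accuracy in Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected minimum input function of order $m$ is a standard benchmark in efficiency analysis. Cazals, Florens and Simar (2002) proved that, for a fixed order and a compactly supported distribution, its plug-in estimator is asymptotically normal with a variance $\sigma^2$. In finite samples this limit can be misleading, and one outlier can ruin the estimator.

We construct a modified estimator, tuned to a level $\delta$, whose error is at most $(1+o(1))\,\sigma\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. The bound has no remainder term, is uniform over all distributions with $\sigma<\infty$, and tolerates $o(\log(1/\delta))$ arbitrary outliers. It requires that $\delta\to0$ and that $m\log(1/\delta)$ be negligible compared with the expected number of units producing at least the given output. For $\log(1/\delta)=o(n)$, we show that neither the constant nor this range of $m$ can be improved. At these levels, for a fixed order, a fixed distribution with $0<\sigma<\infty$ and no outliers, the new estimator equals the plug-in estimator with probability tending to one.

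The estimator is defined through an optimization problem. A closed-form version attains the bound up to an absolute constant.

**Keywords:** order-$m$ frontier, expected minimum cost function, sub-Gaussian estimator, empirical likelihood, outliers.

**JEL Classification:** C13, C14, D20.

## 1 Introduction

Efficiency analysis, which goes back to Koopmans (1951), Debreu (1951) and Farrell (1957), compares a production unit with the best practice allowed by its technology. With one input $x\in\mathbb R_+$ and outputs $y\in\mathbb R_+^q$, best practice is the lower boundary of the set of feasible pairs. It has to be learned from $n$ independent copies of a random vector $(X,Y)$.

Envelopment estimators, such as the free disposal hull of Deprins, Simar and Tulkens (1984), are determined by the most extreme observations. Cazals, Florens and Simar (2002), hereafter CFS, therefore proposed to estimate the expected minimum input function of order $m$,
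$$\varphi_m(y)=E\min(X^1,\dots,X^m),\tag{1.1}$$
where the $X^i$ are independent draws from the law of $X$ given $Y\ge y$. Their main result (Theorem 3.1) assumes compact support and a fixed $m$. It states that the plug-in estimator $\hat\varphi_{m,n}(y)$ is strongly consistent and that
$$\sqrt n\,(\hat\varphi_{m,n}(y)-\varphi_m(y))\to N(0,\sigma_m^2(y)).\tag{1.2}$$

Later work relaxed the condition on $m$. Daouia, Florens and Simar (2012) obtained asymptotic normality for slowly growing orders. Daouia, Gijbels and Stupfler (2019) studied the same functional, under the name of extremile, with extreme value conditions. These results are asymptotic and concern a fixed distribution. Moreover, Daouia and Gijbels (2011) showed that one perturbed observation suffices to break the estimator down.

Put $L=\log(1/\delta)$. If (1.2) were exact, the error would be at most
$$\sigma_m(y)\sqrt{2L/n}\tag{1.3}$$
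with probability at least $1-\delta$. We ask whether some estimator has this accuracy whatever the distribution.

For a mean, which is the case $m=1$, the question has been settled. After the work of Catoni (2012) and Devroye, Lerasle, Lugosi and Oliveira (2016), Lee and Valiant (2022) attained (1.3) up to a factor $1+o(1)$, with unknown variance. Lee, McKelvie, Song and Valiant (2025) studied the resistance of that estimator to outliers.

For $m\ge2$ the functional is nonlinear. The best result we know is due to Ben-Hamou, Naveau and Thomas (2023), who refine Joly and Lugosi (2016). Without conditioning on $Y$, their median-of-means estimator has error at most
$$2e\left(\frac{2\sigma_m^2\lceil L\rceil}{n}+\frac{4m^3v_m\lceil L\rceil^2}{n^2}\right)^{1/2},\qquad v_m=\operatorname{Var}\min(X^1,\dots,X^m).\tag{1.4}$$
They also allow outliers, with a larger constant. The second term in (1.4) is not controlled by the first. For a Pareto tail $u^{-a}$ with $2/(2m-1)<a\le2/m$, it is infinite although $\sigma_m$ is finite. For a related functional, the expected shortfall, Bartl and Eckstein (2024) showed that a second-order term is unavoidable.

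We prove that for the order-$m$ frontier the second term can be removed and the factor $2e$ replaced by $1+o(1)$. This holds uniformly over all distributions with $\sigma_m(y)<\infty$, with $o(L)$ outliers, provided that $L\to\infty$ and $mL=o(n\operatorname{Prob}(Y\ge y))$. For $L=o(n)$, the constant and the range of $m$ are both optimal, already when $\operatorname{Prob}(Y\ge y)=1$.

The proof has two new ingredients. The first is an inequality between the frontiers of two distributions that are close in Hellinger distance; it extends an inequality of Nishiyama (2020) for means. The second shows that a clipped version of the empirical likelihood region of Owen (1988) contains a distribution with almost the right frontier and with almost no excess variance. Intersecting intervals is a familiar device (see Devroye et al., 2016), and Bartl and Eckstein (2024) also project a plug-in estimator onto an interval.

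Section 2 gives the properties of the functional that we need. Section 3 defines the estimator and proves the main result, Theorem 3.1. Section 4 establishes optimality with two-point examples. Section 5 treats a closed-form estimator, all output levels at once, and several inputs. Section 6 summarizes, and Appendix A covers the output orientation.

## 2 The Expected Minimum Input Function and its Variance

Let $F$ be a distribution function on $\mathbb R$, let $S=1-F$, and let $m\ge1$ be an integer. We identify a law with its distribution function. Put
$$g(x)=m\int_0^xS(u)^{m-1}du,$$
and let $\kappa$ be the symmetric kernel given by $\kappa(s,t)=m^2s(1-s)^{m-1}(1-t)^m$ for $0\le s\le t\le1$.

**Definition 2.1** *The expected minimum of order $m$ and its variance are*
$$T(F)=\int_{\mathbb R}\left[S(u)^m-\mathbb 1(u<0)\right]du,\qquad V(F)^2=\operatorname{Var}_Fg=\iint\kappa(F(u),F(v))\,du\,dv.\tag{2.1}$$
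*We denote by $\mathcal F$ the set of all $F$ with $V(F)<\infty$.*

Suppose that $S_Y(y)=\operatorname{Prob}(Y\ge y)>0$, and let $F_y$ be the law of $X$ given $Y\ge y$. The influence function found by CFS equals $\mathbb 1(Y\ge y)\,[g(X)-m\varphi_m(y)]/S_Y(y)$, with $g$ built from $F_y$. Hence
$$\varphi_m(y)=T(F_y),\qquad\sigma_m^2(y)=V(F_y)^2/S_Y(y).\tag{2.2}$$

We write $V=V(F)$ when no confusion can arise. The function $\psi(t)=g(F^{-1}(t))-E_Fg$ is nondecreasing on $(0,1)$, with $\int\psi=0$ and $\int\psi^2=V^2$. We denote the odds of $t$ by $\omega(t)=t/(1-t)$, and the point with odds $z$ by $t[z]=z/(1+z)$.

**Lemma 2.1** *For $F\in\mathcal F$ and $0<t<1$,*
$$(1-t)\int_{F<t}mS^{m-1}F\,du+t\int_{F\ge t}mS^m\,du=\int_t^1\psi(s)\,ds.\tag{2.3}$$
*Moreover, $T(F)$ is finite and*
$$\int_{F\le t}mS^{m-1}F\,du\le V\omega(t)^{1/2},\qquad\int_{F\ge t}mS^m\,du\le V\omega(t)^{-1/2},\qquad\psi(t)^2\le\frac{V^2}{\min(t,1-t)}.\tag{2.4}$$

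**Proof:** Let $U$ be uniform on $(0,1)$. Both sides of (2.3) equal the covariance of $g(F^{-1}(U))$ and $\mathbb 1(U>t)$, which is at most $V\sqrt{t(1-t)}$. The set $\{F=t\}$ contributes the same amount to either integral on the left. This gives the first two bounds, and with $t=1/2$ they show that $T(F)$ is finite. Finally, by monotonicity, $|\psi|\ge|\psi(t)|$ on one of the intervals $(0,t)$ and $(t,1)$. ■

The affinity of two laws with densities $f_1,f_2$, relative to any dominating measure, is $\int\sqrt{f_1f_2}$. The next inequality explains why no second-order term will be needed.

**Theorem 2.1** *Let $F_1,F_2\in\mathcal F$ have affinity at least $1-\rho$, where $(m+1)\rho<1$. Then*
$$|T(F_1)-T(F_2)|\le\frac{\sqrt{2\rho}}{1-(m+1)\rho}\,\big(V(F_1)+V(F_2)\big).\tag{2.5}$$

**Proof:** Let $\alpha$ be the affinity, and let $F_0=1-S_0$ have density $\sqrt{f_1f_2}/\alpha$. Its chi-square divergence from each $F_i$ is at most $\alpha^{-2}-1$.

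Let $B$ be a bounded Borel subset of $\{S_1>S_2\}$. Since $\kappa\ge0$, the function $x\mapsto m\int_BS_i(u)^{m-1}\mathbb 1(x>u)\,du$ has variance at most $V(F_i)^2$ under $F_i$. By the Cauchy–Schwarz inequality, its means under $F_i$ and $F_0$ differ by at most $(\alpha^{-2}-1)^{1/2}V(F_i)$. Adding the two bounds,
$$\int_Bm\left[S_1^{m-1}(S_1-S_0)+S_2^{m-1}(S_0-S_2)\right]du\le(\alpha^{-2}-1)^{1/2}\big(V(F_1)+V(F_2)\big).\tag{2.6}$$
The integrand equals
$$\frac m2(S_1^{m-1}+S_2^{m-1})(S_1-S_2)-m(S_1^{m-1}-S_2^{m-1})\left(S_0-\frac{S_1+S_2}2\right).$$
The first term is at least $S_1^m-S_2^m$, because $s\mapsto s^{m-1}$ is convex. For the second, $S_0\le\sqrt{S_1S_2}/\alpha$ gives $S_0-(S_1+S_2)/2\le(\alpha^{-1}-1)S_1$. Also $S_1(S_1^{m-1}-S_2^{m-1})\le S_1^m-S_2^m$. So the integrand is at least
$$[1-m(\alpha^{-1}-1)](S_1^m-S_2^m).$$
Multiply (2.6) by $\alpha$, use $1-\alpha^2\le2\rho$, and let $B$ increase to $\{S_1>S_2\}$. This bounds $T(F_1)-T(F_2)$ as claimed. The other direction is symmetric. ■

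## 3 Nonparametric Estimation

### 3.1 The estimator

Let $x_1,\dots,x_N$ be the list of inputs of the sampled units with outputs at least $y$. Denote its order statistics by $x_{(j)}$ and its empirical law by $\hat F=1-\hat S$. The estimator of CFS is $\hat\varphi_{m,n}(y)=T(\hat F)$.

Fix $L\ge1$ and $0<\varepsilon\le1/12$, and put
$$A=\log(1/\varepsilon),\qquad\Lambda=(1+4\varepsilon)L,\qquad r=(1+3\varepsilon)\sqrt{2L/N}.$$
To a weight $w\ge0$ we attach the cost
$$\ell(w)=\min\{A+2,\ \max(-A,-\log w)\}.$$
For large orders we cap the largest inputs. Let $x_i^*=\min(x_i,x^*)$, where $x^*=\infty$ if $m<\varepsilon^{-2}$, and otherwise
$$x^*=x_{(j)},\qquad j=\left\lceil\frac{N^2}{N+\varepsilon^2m^2L}\right\rceil.\tag{3.1}$$

**Definition 3.1** *Let $\mathcal Q$ be the set of laws $Q\in\mathcal F$ for which there are weights $w_i\ge0$ with*
$$Q\ge\frac1N\sum_{i=1}^Nw_i\,\delta_{x_i^*}\ \text{ as measures},\qquad\sum_{i=1}^N\ell(w_i)\le\Lambda.\tag{3.2}$$
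*The estimator $\tilde\varphi_{m,n}(y)$ is the point closest to $\hat\varphi_{m,n}(y)$ in the interval*
$$I=\bigcap_{Q\in\mathcal Q}\big[T(Q)-rV(Q),\ T(Q)+rV(Q)\big].\tag{3.3}$$
*It is set to zero if $N=0$ or $I$ is empty.*

The endpoints of $I$ are extrema of Borel functions over Borel subsets of a Polish space, so the estimator is universally measurable.

For all $w,w'\ge0$ we have $\sqrt{ww'}\ge1-(\ell(w)+\ell(w'))/2$. Indeed, if one cost equals $A+2$, the right side is not positive. Otherwise it is at most $1+\log\sqrt{ww'}$. Any two members of $\mathcal Q$ therefore have affinity at least
$$\frac1N\sum_i\sqrt{w_iw_i'}\ge1-\Lambda/N.\tag{3.4}$$
If $(m+1)\Lambda/N\le\varepsilon/2$, the factor in (2.5) with $\rho=\Lambda/N$ is at most $r$. The intervals in (3.3) then meet pairwise. Hence
$$I\ne\emptyset\quad\text{whenever}\quad(m+1)\Lambda/N\le\varepsilon/2.\tag{3.5}$$

To describe outliers, we call *$k$-alteration* any list obtained by deleting at most $k$ entries and inserting at most $k$ arbitrary numbers. This includes the replacement of $k$ of the observed input–output pairs. The estimator is then computed from the altered list. In the proofs, $N$ is the length of the original list and $N'$ that of the altered one.

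### 3.2 Finite-sample properties

We use four known inequalities.

- *Bernstein's inequality* (see Boucheron, Lugosi and Massart, 2013). The mean of $N$ i.i.d. centered variables, bounded by $H$ and with variance at most $v$, exceeds $\sqrt{2vx/N}+Hx/(3N)$ with probability at most $e^{-x}$.
- *Chernoff's bound.* A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Massart (1990).* The empirical distribution function of $N$ observations has uniform error above $\sqrt{x/N}$ with probability at most $2e^{-2x}$.
- *Agrawal (2020, Theorem I.3).* Let $(N_J)$ be multinomial with $N$ trials and $K$ cell probabilities $\pi_J$, and let $D=\sum_JN_J\log(N_J/(N\pi_J))$. Then $Ee^{sD}\le(1-s)^{1-K}$ for $0\le s<1$.

In the next three lemmas $N$ is not random, $F\in\mathcal F$, and $x_i=F^{-1}(U_i)$ with $U_i$ i.i.d. uniform. Let $\hat U$ be the empirical distribution function of the $U_i$, and put
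$$\Delta(t)=\hat U(t)-t,\qquad\eta=\sqrt{L/N},\qquad h(t)=\min\{t,(1-t)/m\}.$$
The letter $C$ denotes absolute constants.

For $M\ge1$ with $Mm\eta^2\le1$, define
$$a=t[M\eta^2],\qquad b=t\left[\frac1{Mm^2\eta^2}\right].\tag{3.6}$$
Direct computation gives
$$h(t)\ge M\eta^2/2,\qquad\eta\sqrt{t(1-t)}\le M^{-1/2}h(t)\qquad(a\le t\le b),\tag{3.7}$$
with equality in the second bound at $a$ and at $b$. For large $M$, the interval $[a,b]$ is a range of quantile levels on which $T$ can be linearized. We shall use the elementary fact that, if $0<t<1$ and $|s-t|\le h(t)$, then
$$\left|(1-s)^m-(1-t)^m+m(1-t)^{m-1}(s-t)\right|\le m^2(1-t)^{m-2}(s-t)^2.\tag{3.8}$$

**Lemma 3.1** *Let $L\ge2$. With probability at least $1-2e^{-2L}$, we have $|\Delta|\le CM^{-1/2}h$ on $[a,b]$ and*
$$\int_{a\le F\le b}m^2S^{m-2}\left[\Delta(F)^2+\eta^2FS\right]du\le CM^{-1/2}\eta V.\tag{3.9}$$

**Proof:** Write $\|\cdot\|_s$ for the moment norm of order $s$. On $[a,b]$ we have $Nt(1-t)\ge L/4$, so integrating Bernstein's inequality gives $\|\Delta(t)\|_L\le C\eta\sqrt{t(1-t)}$.

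The process $\Delta(t)/(1-t)$ is a martingale and $\Delta(t)/t$ is a reverse martingale. By Doob's inequality,
$$\Big\|\sup_{[a,b]}|\Delta|/h\Big\|_L\le C\eta\,\omega(a)^{-1/2}+Cm\eta\,\omega(b)^{1/2}\le CM^{-1/2}.$$
By Minkowski's inequality and (2.4), the left side of (3.9) has norm of order $L/2$ at most
$$Cm\eta^2\int_{F\le b}mS^{m-1}F\,du\le CM^{-1/2}\eta V.$$
Markov's inequality gives both assertions. ■

**Lemma 3.2** *Let $L\ge1$, $k\le L$ and $N\min(z,1/z)\ge144L$. With probability at least $1-2e^{-2L}$, in every $k$-alteration, every order statistic of rank $j$ with $|j-Nt[z]|\le k+1$ lies between $F^{-1}(t[z/4])$ and $F^{-1}(t[4z])$.*

**Proof:** Let $t$ be $t[z/4]$ or $t[4z]$, and let $d=N|t-t[z]|$. Then $d\ge\frac34Nz/(1+z)^2\ge27L$ and $Nt(1-t)\le4d/3$. By Bernstein's inequality, $N\hat U(t)$ deviates from its mean by more than $d/2$ in the direction of $Nt[z]$ with probability at most $e^{-2L}$. An alteration changes each count by at most $k$, and $d/2>2k+1$. ■

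The next lemma is the core of the argument. Outside $[a,b]$ we do not linearize the sampling error. Instead, we undo it by reweighting, and show that (3.2) allows the cost of doing so.

**Lemma 3.3** *Fix $\varepsilon$. Consider any sequence of $(F,N,m,L,k)$ with $L\to\infty$, $mL/N\to0$ and $k/L\to0$. With probability $1-o(e^{-L})$, for every $k$-alteration, $\mathcal Q$ contains a law $Q$ with*
$$V(Q)\le(1+o(1))V,\qquad|T(Q)-T(F)|\le(2\varepsilon+o(1))\,\eta V.\tag{3.10}$$
*The $o(1)$ terms are deterministic.*

**Proof:** We build a law $G$ on $(0,1)$ that is close to the uniform law and has suitable atoms at the $U_i$. All statements hold far enough along the sequence. If $V=0$, then $F$ is a point mass, and the argument of Step 5 with unit weights shows that $F\in\mathcal Q$. So assume $V>0$.

*Step 1: the cells.* Choose integers $M\to\infty$ with $Mm\eta^2\to0$ and $M^4/L\to0$. Cut $(0,1)$ at the points with odds
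$$\eta^2M^{i/M^4}\quad\text{and}\quad(m\eta)^{-2}M^{i/M^4},\qquad i=-M^4,\dots,M^4.$$
This gives $K=4M^4+3=o(L)$ cells. They are a bottom cell $(0,a_0]$, the middle cell $(a,b]$ of (3.6), a top cell $(b_0,1)$, and *fine* cells covering $(a_0,a]$ and $(b,b_0]$.

Let $\pi_J$ be the length of cell $J$, and let $N_J$ be the number of $U_i$ in it. We call the bottom cell *exceptional*, and also the top cell if $m<\varepsilon^{-2}$. An exceptional cell has $N\pi_J\le\varepsilon^{-4}L/M=o(L)$.

On exceptional cells and on empty cells, let $G_0$ be Lebesgue measure. On every other cell, let $G_0$ spread the mass $\pi_J$ equally over the $N_J$ sample points. Then $G_0(t)=t$ at all cut points. We take $G=G_0$ outside the middle cell.

*Step 2: the fine cells.* If $N\pi_J\le16L$, then $|G(t)-t|\le\pi_J\le4\eta\sqrt{\pi_J}$ on $J$. Otherwise, the bounds of Chernoff and Massart give $N_J\ge N\pi_J/2$ and
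$$|G(t)-t|\le\pi_J\sqrt{L/N_J}\le4\eta\sqrt{\pi_J}\quad\text{on }J,$$
except with probability $3e^{-2L}$. The total failure probability is at most $3Ke^{-2L}=o(e^{-L})$.

For $t$ in a fine cell $J$, we have $\pi_J\le2M^{-3}t(1-t)$ and $\eta\sqrt{t(1-t)}\le M^{1/2}h(t)$. Therefore
$$|G(t)-t|\le Ch(t)/M\quad\text{on the fine cells}.\tag{3.11}$$

*Step 3: the middle cell.* Write $\pi=b-a$, and let $N_0$ be the count of this cell. Since $a/b\le\omega(a)+\omega(a)/\omega(b)\to0$, we have $\pi\ge b/2$. On the event of Lemma 3.1, $|N_0/N-\pi|\le CM^{-1/2}b$, so
$$1/2\le N_0/(N\pi)\le2.\tag{3.12}$$
For $a<t\le b$,
$$G_0(t)-t=\frac{N\pi}{N_0}\left[\Delta(t)-\frac{b-t}\pi\Delta(a)-\frac{t-a}\pi\Delta(b)\right].$$
Lemma 3.1, the equality cases in (3.7), and the concavity of $\sqrt{t(1-t)}$ now give
$$|G_0(t)-t|\le2|\Delta(t)|+C\eta\sqrt{t(1-t)}\le CM^{-1/2}h(t).\tag{3.13}$$

We next tilt $G_0$ to cancel the linear part of the error. On $(a,b]$ let $\xi=\psi-\pi^{-1}\int_a^b\psi$, and let $v$ be its variance under the uniform law on $(a,b]$. Then $v\le V^2/\pi$. By (2.4) and (3.7), $|\xi|\le H=\sqrt{8/M}\,V/\eta$. Put $\tau^2=V^2/(\pi M^{1/4})$.

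Condition only on the cell counts, taking values that satisfy (3.12). The $N_0$ points of the middle cell are then i.i.d. uniform on it, and
$$N_0\ge ML/8,\qquad H^2L/N_0\le\frac{16V^2}{\pi M}=o(\tau^2),\qquad H\sqrt{vL/N_0}\le\frac{4V^2}{\pi\sqrt M}=o(\tau^2).\tag{3.14}$$
Let $\bar\xi$ and $\hat v$ be the empirical mean and variance of $\xi$ over these points. By Bernstein's inequality and (3.14), there is a deterministic $\varepsilon'\to0$ such that
$$W=\frac{N_0\bar\xi^2}{2(1+\varepsilon')(v+\tau^2)}\quad\text{satisfies}\quad\operatorname{Prob}(W>x\mid\text{counts})\le2e^{-x}\quad(0\le x\le2L).\tag{3.15}$$
If $W\le2L$, then $\bar\xi^2\le CV^2/(\pi M)=o(\tau^2)$. Apply Bernstein's inequality also to $\xi^2$, whose variance is at most $H^2v$. We find that, except with conditional probability $4e^{-2L}$,
$$W\le2L\quad\text{and}\quad|\hat v-v|\le\tau^2.$$

On this event put $\lambda=\bar\xi/(v+\tau^2)$. Then
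$$|\lambda|\sqrt{v+\tau^2}\le C\sqrt{L/N_0}\le C\eta/\sqrt\pi,$$
and $|\lambda|H=o(1)$ by (3.14). Let $G$ give each $U_i$ in the middle cell the mass $\pi\theta_i/N_0$, where
$$\theta_i=1-\lambda(\xi(U_i)-\bar\xi)=1+o(1).$$
The $\theta_i$ average to one, so
$$-\sum\log\theta_i\le(1+o(1))N_0\lambda^2\hat v/2\le W+o(L).\tag{3.16}$$
Moreover,
$$\left|\int_{(a,b]}\xi\,dG\right|=\pi|\lambda|\,|v+\tau^2-\hat v|\le C\eta\tau\sqrt\pi=o(\eta V).\tag{3.17}$$
Finally, by the Cauchy–Schwarz inequality,
$$|G-G_0|\le|\lambda|\sqrt{\hat v\,(G_0-a)(b-G_0)}\le C\eta\sqrt{G_0(1-G_0)}\quad\text{on }(a,b].$$
Here we used $(G_0-a)(b-G_0)/\pi\le G_0(1-G_0)$. By (3.13), the last bound is at most $C\eta\sqrt{t(1-t)}$. So (3.13) holds for $G$ as well.

*Step 4: the cost.* Put $w_i=NG(\{U_i\})$, $D_J=N_J\log(N_J/(N\pi_J))$ and $D=\sum D_J$. We bound the sum of the $\ell(w_i)$ cell by cell.

- An exceptional cell costs $(A+2)N_J\le D_J+e^{A+1}N\pi_J=D_J+o(L)$. This uses $sx\le x\log(x/\mu)+\mu e^{s-1}$.
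- In the middle cell, $w_i\le3<e^A$, so $\ell(w_i)\le-\log w_i$. By (3.16), this cell costs at most $D_J+W+o(L)$.
- For $w\ge1/\varepsilon\ge12$ we have $\log(\varepsilon w)\le\varepsilon w/2\le\varepsilon(w-1-\log w)$. Hence $\ell(w)\le-\log w+\varepsilon(w-1-\log w)$ for all $w>0$. Every remaining cell thus costs at most $D_J+\varepsilon(D_J-N_J+N\pi_J)$.

The quantities $D_J-N_J+N\pi_J$ are nonnegative and sum to $D$. The total cost is therefore at most $(1+\varepsilon)(D+W)+o(L)$.

Take $s=1/(1+\varepsilon)$. By (3.15), $E[e^{sW}\mathbb 1(W\le2L)\mid\text{counts}]\le2/(1-s)$ under (3.12). Combine this with Agrawal's inequality. The probability that (3.12) holds, $W\le2L$ and $D+W>(1+2\varepsilon)L$ is at most
$$2(1+1/\varepsilon)^K\exp\left(-\frac{1+2\varepsilon}{1+\varepsilon}L\right)=o(e^{-L}),$$
since $K=o(L)$. We may thus assume that
$$\sum_i\ell(w_i)\le(1+7\varepsilon/2)L.\tag{3.18}$$

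*Step 5: the law $Q$.* Take any $k$-alteration, with cap $x^*$. Let $Q$ be the image of $G$ under $t\mapsto\min(F^{-1}(t),x^*)$. Give weight $w_iN'/N$ to the surviving entries and weight zero to the inserted ones. Since $\ell$ is 1-Lipschitz in $\log w$, the cost in (3.18) increases by at most $N|\log(N'/N)|+(2A+2)k=o(L)$. So (3.2) holds for the altered list.

If $m\ge\varepsilon^{-2}$, apply Lemma 3.2 with $z=(\varepsilon m\eta)^{-2}$. This is allowed because $N\min(z,1/z)\ge L/\varepsilon^2$, and because the fraction in (3.1) equals $Nt[z]$ and is 1-Lipschitz in $N$. We obtain
$$F(u)<t[4z]\le b_0\ \text{ for }u<x^*,\qquad F(u)\ge t[z/4]>b\ \text{ for }u\ge x^*.\tag{3.19}$$

For every $m$, it follows from (3.11) and (3.13) that $|G(F)-F|\le CM^{-1/2}h(F)$ on $\{u<x^*\}$. On this set $Q=G(F)$, and elsewhere $Q=1$. Hence $\kappa(Q(u),Q(u'))\le(1+o(1))\kappa(F(u),F(u'))$ for all $u,u'$. This proves the first part of (3.10), and shows that $Q\in\mathcal Q$.

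It remains to bound
$$T(Q)-T(F)=\int_{u<x^*}\left[(1-G(F))^m-S^m\right]du-\int_{u\ge x^*}S^m\,du.$$
By (3.19) and (2.4), the last integral is at most $2\varepsilon\eta V$. We split the first according to the cell containing $F(u)$. Exceptional cells contribute nothing. By (3.8), (3.11) and (2.4), the fine cells contribute at most
$$\frac CM\left[\int_{F\le a}mS^{m-1}F\,du+\int_{F\ge b}S^m\,du\right]\le CM^{-1/2}\eta V.$$
On the middle cell we use (3.8). The remainder is $o(\eta V)$ by (3.13) and (3.9). Since $\psi(t')-\psi(t)=\int_{t\le F<t'}mS^{m-1}du$, Fubini's theorem shows that the linear term is
$$\int_{a<F\le b}mS^{m-1}(F-G(F))\,du=\int_{(a,b]}\xi\,dG.$$
This is $o(\eta V)$ by (3.17). ■

We now return to the sample of $n$ production units.

**Theorem 3.1** *For every $\varepsilon\in(0,1/12]$ there is a constant $c>0$, depending on $\varepsilon$ only, with the following property. Take any distribution of $(X,Y)$ and any $y,n,m,L,k$ such that*
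$$\sigma_m(y)<\infty,\qquad L\ge1/c,\qquad mL\le c\,nS_Y(y),\qquad k\le cL.$$
*Then, with probability at least $1-e^{-L}$, for every $k$-alteration,*
$$|\tilde\varphi_{m,n}(y)-\varphi_m(y)|\le(1+5\varepsilon)\,\sigma_m(y)\sqrt{\frac{2L}n}.\tag{3.20}$$

**Proof:** Otherwise there is a sequence of counterexamples with $L\to\infty$, $mL/(nS_Y(y))\to0$ and $k/L\to0$. By Bernstein's inequality, $N=(1+o(1))nS_Y(y)$ except with probability $2e^{-2L}$.

Given $N$, the inputs are i.i.d. with law $F_y$. Lemma 3.3 holds along every sequence of such values of $N$, hence uniformly over them. By (3.5), $I$ is not empty. With the law $Q$ of Lemma 3.3 we obtain, with probability $1-o(e^{-L})$,
$$|\tilde\varphi_{m,n}(y)-\varphi_m(y)|\le rV(Q)+|T(Q)-T(F_y)|\le\big(1+(3+\sqrt2)\varepsilon+o(1)\big)V(F_y)\sqrt{2L/N}.$$
By (2.2), this implies (3.20) far enough along the sequence, a contradiction. ■

Letting $\varepsilon$ tend to zero slowly gives the factor $1+o(1)$ announced in the introduction. No support, smoothness or tail condition is used beyond $\sigma_m(y)<\infty$.

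### 3.3 Relation to the plug-in estimator

The guarantee (3.20) is obtained without any loss in the limit (1.2).

**Theorem 3.2** *Fix $\varepsilon$, $m$, $y$ and a distribution with $0<\sigma_m(y)<\infty$, and suppose there are no outliers. If $1\le L=o(n)$, then $\tilde\varphi_{m,n}(y)=\hat\varphi_{m,n}(y)$ with probability tending to one, and both estimators satisfy (1.2). If $L=2\log n$, then also $\tilde\varphi_{m,n}(y)\to\varphi_m(y)$ almost surely.*

**Proof:** The last claim follows from Theorem 3.1 and the Borel–Cantelli lemma. For the others, write $F=F_y$ and condition on $N$, recalling that $N/n\to S_Y(y)$.

The right side of (2.3) is $o(\sqrt{1-t})$ as $t\to1$. Hence, as $s\to0$,
$$\int_{S\le s}S^m\,du=o(s^{1/2}),\qquad\int_{S>s}S^{m-1}F\,du=o(s^{-1/2}).\tag{3.21}$$
By the maximal inequality for nonnegative martingales, the event $\{\hat F\le BF,\ \hat S\le BS\}$ has probability at least $1-2/B$. We may therefore argue on this event with $B$ fixed.

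Normality of $T(\hat F)$ belongs to the classical theory of L-statistics (see Mason and Shorack, 1992). Here is a short argument. The remainder $\hat S^m-S^m-mS^{m-1}(\hat S-S)$ is bounded by a multiple of $S^m$. It is also bounded by a multiple of $S^{m-2}(\hat S-S)^2$, whose mean is $S^{m-1}F/N$. By (3.21) with $s=1/N$, its integral is $o_p(N^{-1/2})$. The linear term is the mean of the $g(x_i)-E_Fg$, and (1.2) follows.

It remains to show that $T(\hat F)\in I$ with probability tending to one. Put $\rho=\Lambda/N$, and let $F^*=1-S^*\in\mathcal Q$ be the empirical law of the $x_i^*$. It converges uniformly to $F$. When the cap is finite, $1-U_{(j)}=O_p(\eta^2)$. So in all cases (3.21) gives $T(\hat F)-T(F^*)=o_p(\eta)$.

Dominated convergence gives $V(F^*)\le V(\hat F)=V+o_p(1)$. By (3.4), all members of $\mathcal Q$ are within $\sqrt{2\rho}$ of $F^*$ in total variation. By Fatou's lemma,
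$$\inf_{Q\in\mathcal Q}V(Q)\ge V-o_p(1).\tag{3.22}$$

Let $\beta=\varepsilon/4$. By truncating and rescaling $g$, choose a bounded nondecreasing $f$ with $\operatorname{Var}_Ff=1$ and $\operatorname{Cov}_F(f,g)\ge(1-\beta)V$. Let $Q_\pm$ have density $1\pm\lambda(f-E_{F^*}f)$ relative to $F^*$, where $\lambda=(1-\beta)\sqrt{2\rho}$. These weights cost $((1-\beta)^2+o_p(1))\Lambda$, so $Q_\pm\in\mathcal Q$ with probability tending to one.

The survivor function of $Q_\pm$ is $S^*\pm\lambda d$, where
$$0\le d(u)=\operatorname{Cov}_{F^*}(f,\mathbb 1_{(u,\infty)})\le2\|f\|_\infty F^*(u)S^*(u).$$
Hence $V(Q_\pm)\le V+o_p(1)$. By (3.8), the integrability of $S^mF$, and Fatou's lemma,
$$\pm\big(T(Q_\pm)-T(F^*)\big)=\lambda\int m(S^*)^{m-1}d(u)\,du+O_p(\lambda^2)\ge\big((1-\beta)^2-o_p(1)\big)\sqrt{2\rho}\,V.$$
Now compare any $Q\in\mathcal Q$ with $Q_-$ and with $Q_+$ by Theorem 2.1, and use (3.22). Uniformly in $Q$,
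$$|T(Q)-T(\hat F)|\le(1+2\beta+o_p(1))\sqrt{2\rho}\,V(Q).$$
Since $(1+2\beta)\sqrt{1+4\varepsilon}<1+3\varepsilon$, this is at most $rV(Q)$ with probability tending to one. ■

## 4 A Two-Point Illustration

Suppose that $S_Y(y)=1$, and that the input is $0$ with probability $t$ and $1$ otherwise. Denote the law of the sample by $P_t$. The frontier and its standard deviation are
$$\varphi(t)=(1-t)^m,\qquad\sigma(t)=m(1-t)^{m-1}\sqrt{t(1-t)}.$$

This example shows first that the plug-in estimator has to be modified. Let $\delta\le1/4$ and $1-t=2\delta/n$. With probability greater than $\delta$ some input equals one, and then $\hat\varphi_{m,n}(y)\ge n^{-m}$. The error is then at least
$$\frac{(2\delta)^{1/2-m}}{2m}\,\frac{\sigma(t)}{\sqrt n}.$$
So the factor $\sqrt{2\log(1/\delta)}$ of (1.3) becomes a power of $1/\delta$ that grows with $m$.

The example also gives the limits of any estimator. Let $R_n$ be the infimum of the numbers $R$ for which some estimator, allowed to depend on $n$, $m$ and $L$, has error at most $R\,\sigma_m(y)\sqrt{2L/n}$ with probability at least $1-e^{-L}$, under every distribution with $S_Y(y)=1$ and $\sigma_m(y)<\infty$. No outliers are involved.

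**Theorem 4.1** *Let $m$ and $L$ depend on $n$, with $L\to\infty$ and $L/n\to0$. Then $\liminf R_n\ge1$, and*
$$R_n\to1\quad\text{if and only if}\quad mL/n\to0.$$
*If $mL/n\to\infty$, then $R_n\to\infty$.*

**Proof:** Passing to subsequences, we may assume that $\gamma_n=mL/n\to\gamma\in[0,\infty]$.

Put $t_0=1/(2m)$ and take $t_1<t_0<t_2$. Suppose that, under $P_{t_0}$, each $\log(dP_{t_0}/dP_{t_i})$ has variance $O(L)$ and mean at most $\theta L$, for a fixed $\theta<1$. By Chebyshev's inequality and a change of measure, any event of $P_{t_0}$-probability at least $1/2$ has $P_{t_i}$-probability at least $\frac14e^{-\theta L-O(\sqrt L)}>e^{-L}$.

If the two intervals $\varphi(t_i)\pm R\sigma(t_i)\sqrt{2L/n}$ are disjoint, any estimator misses one of them with $P_{t_0}$-probability at least $1/2$. Hence, for large $n$,
$$R_n\ge\frac{\varphi(t_1)-\varphi(t_2)}{(\sigma(t_1)+\sigma(t_2))\sqrt{2L/n}}.\tag{4.1}$$

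*Case $\gamma=0$.* Take $t_{1,2}=t_0\mp\beta\sqrt{2t_0(1-t_0)L/n}$ with $0<\beta<1$. Then $m|t_i-t_0|\to0$. The log-likelihood ratios have mean $\sim\beta^2L$ and variance $O(L)$, and the right side of (4.1) tends to $\beta$. So $\liminf R_n\ge1$, and Theorem 3.1 gives $R_n\to1$.

*Case $0<\gamma<\infty$.* Here $m\to\infty$. For $0<\gamma'<\gamma$, let $u_1<0<u_2$ solve $e^u-1-u=2\gamma'$, and take $t_i=t_0e^{u_i}$. The log-likelihood ratios have mean $\sim(\gamma'/\gamma)L$ and variance $O(L)$. Also $\sigma(t_1)\sim\sigma(t_2)$ and $\varphi(t_i)\sim\sqrt{2/m}\,e^{-u_i/2}\sigma(t_i)$. Letting $\gamma'\uparrow\gamma$ in (4.1),
$$\liminf R_n\ge\frac{e^{-u_1/2}-e^{-u_2/2}}{2\sqrt\gamma},\qquad\text{where now }e^{u_i}-1-u_i=2\gamma.$$

Put $d=(u_2-u_1)/2$ and $w=(\sinh d)/d$, so that $1<w<\cosh d$. Subtracting the two equations gives $e^{(u_1+u_2)/2}=1/w$. Adding them gives $2\gamma=(\cosh d)/w-1+\log w$. Using $\log w\le w-1$,
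$$\begin{aligned}\tfrac12(e^{-u_1/2}-e^{-u_2/2})^2-2\gamma&=(w-w^{-1})(\cosh d-1)-(w^{-1}-1+\log w)\\&\ge\frac{w-1}w\big[(w+1)(\cosh d-1)-(w-1)\big]>0.\end{aligned}$$
Thus $\liminf R_n>1$.

*Case $\gamma=\infty$.* Since $\sigma(0)=0$, the estimator must return $1$ on a sample of ones. For $t=L/(2n)$, this sample has $P_t$-probability greater than $e^{-L}$. So
$$R_n\ge\frac{1-\varphi(t)}{\sigma(t)\sqrt{2L/n}}\ge\frac{(1-e^{-\gamma_n/2})\,e^{(m-1)t}}{\gamma_n}\to\infty.\qquad■$$

**Remark 4.1** *The number of outliers.* Let $t=k/(2n)$ with $1\le k\le n$. With probability at least $1/2$ there are at most $k$ zeros, and they can all be replaced by ones. An estimator satisfying (3.20) at $t=0$ then has error $1-\varphi(t)\ge\sigma(t)\sqrt{k/(2n)}$. The restriction $k=O(L)$ is therefore necessary.

## 5 Extensions

### 5.1 A closed-form estimator

We do not give an efficient algorithm for the optimization in (3.3). If an absolute constant is acceptable in (3.20), it is enough to truncate the sum that defines the plug-in estimator. For a constant $M$, put
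$$j_1=\lceil4ML\rceil,\qquad j_2=\left\lceil\frac{N^2}{N+4Mm^2L}\right\rceil,$$
and define
$$\bar\varphi_{m,n}(y)=x_{(j_1)}+\sum_{j=j_1}^{j_2-1}\left(1-\frac jN\right)^m\big(x_{(j+1)}-x_{(j)}\big).\tag{5.1}$$
It is set to zero if $j_1>j_2$.

**Theorem 5.1** *There are absolute constants $M$ and $C_0$ such that the following holds. Suppose that $\sigma_m(y)<\infty$, $L\ge3$, $k\le L$ and $nS_Y(y)\ge C_0mL$. Then, with probability at least $1-e^{-L}$, for every $k$-alteration,*
$$|\bar\varphi_{m,n}(y)-\varphi_m(y)|\le C_0\,\sigma_m(y)\sqrt{L/n}.$$

**Proof:** Except with probability $e^{-2L}$ we have $N\ge nS_Y(y)/2$. Condition on such an $N$ and write $F=F_y$. Once $M\ge36$ is fixed, a large $C_0$ ensures that $Mm\eta^2\le1/32$.

The empirical law $F'$ of the altered list satisfies $|F'-\hat U(F)|\le4\eta^2$. By Lemma 3.1 and (3.7), we can fix $M$ so large that $|F'-F|\le h(F)$ on $\{a\le F\le b\}$. Also, (3.9) holds with $F'-F$ in place of $\Delta(F)$.

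Put $a'=t[32M\eta^2]$ and $b'=t[1/(16Mm^2\eta^2)]$, so that $a\le a'\le b'\le b$. Apply Lemma 3.2 with $t[z]=4M\eta^2$ and with $z=1/(4Mm^2\eta^2)$. For the altered list,
$$F^{-1}(a)\le x_{(j_1)}\le F^{-1}(a'),\qquad F^{-1}(b')\le x_{(j_2)}\le F^{-1}(b).$$

The error is $\int(\bar S^m-S^m)\,du$, where $\bar S$ equals $1$ below $x_{(j_1)}$, $1-F'$ on $[x_{(j_1)},x_{(j_2)})$, and $0$ afterwards. On $\{F<a'\}$ the integrand is bounded in absolute value by $mF\le CmS^{m-1}F$. On $\{F\ge b'\}$ it is bounded by $eS^m$. By (2.4), both parts contribute at most $C\eta V$.

On $\{a'\le F<b'\}$ use (3.8). The remainder is at most $C\eta V$ by (3.9). Without alteration, the linear term is a mean of $N$ i.i.d. centered variables. They have variance at most $V^2$ and are bounded by $\psi(b')-\psi(a')\le CV/\eta$. By Bernstein's inequality, this term is at most $C\eta V$ in absolute value. The alteration adds at most $4\eta^2\cdot CV/\eta$.

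The failure probabilities sum to at most $9e^{-2L}\le e^{-L}$, and (2.2) concludes the proof. ■

### 5.2 All output levels and orders at once

Resistance to outliers also gives uniformity in $y$, because the list at one output level is a small alteration of the list at a nearby level.

**Theorem 5.2** *For every $\varepsilon\in(0,1/12]$ there is $c'>0$, depending on $\varepsilon$ only, such that the following holds for every distribution. Suppose that $q\log(2n)\le c'L$ and that at most $c'L$ observations are replaced arbitrarily. Then, with probability at least $1-e^{-(1-\varepsilon)L}$,*
$$|\tilde\varphi_{m,n}(y)-\varphi_m(y)|\le(1+6\varepsilon)\,\sigma_m(y)\sqrt{2L/n}$$
*simultaneously for all $(m,y)$ with $\sigma_m(y)<\infty$ and $mL\le c'nS_Y(y)$.*

**Proof:** Call such pairs admissible. Let $c$ be as in Theorem 3.1, and take $c'$ small. Cut each output axis at the marginal quantiles of orders $i/n$. This gives at most $2n$ pieces, each a point or an interval of probability at most $1/n$. Their products form at most $(2n)^q$ boxes.

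For $y,y'$ in one box, the events $\{Y\ge y\}$ and $\{Y\ge y'\}$ differ only inside a set that depends on the box and has probability at most $q/n$. This set contains more than $cL/2$ observations with probability at most $(2eq/(cL))^{cL/2}\le e^{-L}$. Otherwise, the observed list at $y$ is a $\lfloor cL\rfloor$-alteration of the original list at $y'$.

The laws $F_y$ and $F_{y'}$ have affinity at least $1-q/(n\max\{S_Y(y),S_Y(y')\})$. If $(m,y)$ and $(m,y')$ are admissible, Theorem 2.1 gives
$$|\varphi_m(y)-\varphi_m(y')|\le2\sqrt{2q/n}\,\big(\sigma_m(y)+\sigma_m(y')\big).\tag{5.2}$$

Fix a box and an order $m\le n$ for which the box has admissible points. Choose admissible points $y^i$ along which $\sigma_m$ tends to its infimum over these points. With probability at least $1-e^{-L}$, the conclusion of Theorem 3.1 with $k=\lfloor cL\rfloor$ holds at infinitely many $y^i$. Combining it with (5.2) and letting $i\to\infty$, the error at every admissible $y$ in the box is at most
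$$\big(1+5\varepsilon+4\sqrt{q/L}\big)\,\sigma_m(y)\sqrt{2L/n}.$$
The total failure probability over boxes and orders is at most $(2n)^{q+1}e^{-L}$. For small $c'$, the result follows. ■

### 5.3 Multivariate extensions

Suppose there are $p$ inputs, and fix an input vector $x$ with positive components. The order-$m$ efficiency of $(x,y)$ defined by CFS is the expected minimum of $m$ draws of the scalar variable $\max_j(X_j/x_j)$ given $Y\ge y$, where $j$ runs over the components. All the theorems of Sections 3 and 5 apply to this variable. Their constants do not depend on $p$.

## 6 Conclusions

The variance in the central limit theorem of CFS also governs the accuracy attainable in finite samples. When $L$ is large and $mL$ is small compared with $nS_Y(y)$, a modified estimator attains the Gaussian bound up to a factor close to one, for every distribution with $\sigma_m(y)<\infty$. For $L=o(n)$, the constant and the range of orders cannot be improved.

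Some limitations remain. The estimators depend on the confidence level, and we have not computed the constants $c$ and $C_0$. The bounds involve the unknown $\sigma_m(y)$, so they guarantee accuracy but are not confidence intervals. We leave open whether an estimator as simple as (5.1) can attain the optimal constant for $m\ge2$.

## Appendix

### A The Expected Maximal Production Function

With one output and several inputs, the order-$m$ frontier at $x$ is the expected maximum of $m$ draws of $Y$ given $X\le x$. It equals $-T(F)$, where $F$ is the law of $-Y$ given $-X\ge-x$. Our upper bounds never use the signs of the variables, and the examples of Section 4 can be shifted. All the results therefore carry over, with $\operatorname{Prob}(X\le x)$ in place of $S_Y(y)$ and the number of inputs in place of $q$.
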